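# Stochastic optimality of principal components beyond Hilbert spaces: a characterization and nearly matching bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a scale mixture of Gaussian elements in a Hilbert space, the first $q$ principal components span a subspace whose residual norm is stochastically smallest. We study how much of this property survives under other norms. First, a separable Banach space of dimension at least $q+2$ has such a subspace for every centred Gaussian element only if it is a Hilbert space. Second, in every separable Banach space, successive maximization of the variance gives nested subspaces that are stochastically optimal up to the factor $16\sqrt q$, for all Gaussian scale mixtures and without moment assumptions. Third, we construct Gaussian processes for which, in the supremum norm, every subspace of dimension $q$ loses a factor of order at least $\sqrt{q/\log q}$. The exponent $1/2$ therefore cannot be improved.

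*Key words:* Banach spaces, Gaussian scale mixtures, Principal components, Probabilistic widths, Stochastic order

*AMS Subject Classification:* 62H25; 60G15; 41A46; 46C15

## 1. Introduction

Principal components are usually justified by the fact that they minimize a mean squared error. For elliptical distributions much more is true. Boente, Salibián Barrera and Tyler (2014) showed that a centred elliptical element of infinite rank in a Hilbert space has the form $X=SV$, with $V$ Gaussian and $S\ge0$ independent of $V$. They then proved that the distance from $X$ to its principal subspace is stochastically smaller than its distance to any other subspace of the same dimension. One subspace thus minimizes all quantiles of the error at once. This is the basis of the robust estimators of Boente and Salibián-Barrera (2015).

For functional data, the relevant error is not always a Hilbert norm. Uniform reconstruction of a curve, for instance, calls for the supremum norm. Gaussian scale mixtures, distances to subspaces and the stochastic order all make sense in a Banach space. One may therefore ask whether the result extends to that setting, exactly or up to a factor.

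The closest literature concerns probabilistic widths, that is, the smallest value of a given quantile of the approximation error. See Maiorov (1993) and, for recent work on linear approximation, Ling and Wang (2026). In the definition of these widths the subspace may change with the level of the quantile. Bay and Croix (2019) extend the Karhunen–Loève expansion to Banach spaces by a greedy construction related to the one used below. If a norm is within a factor $C$ of a Hilbert norm, the theorem of Boente *et al.* (2014) gives optimality up to $C$. For general infinite–dimensional spaces, however, we know of no earlier bound depending only on $q$ that holds for one subspace at all levels.

This paper gives three answers. In Section 2 we show that, in dimension at least $q+2$, exact stochastic optimality for all Gaussian elements characterizes Hilbert spaces. In Section 3.1 we prove that in any separable Banach space the loss for Gaussian scale mixtures is at most $16\sqrt q$, and that the same order is achieved by a linear projection. In Section 3.2 we show that the worst–case loss is at least of order $\sqrt{q/\log q}$ in $C[0,1]$, and at least a power of $q$ in $L^p[0,1]$ for $2<p<\infty$. The order $\sqrt q$ is exact for our two constructions, while for arbitrary subspaces a factor $\sqrt{\log q}$ remains between the bounds. Section 4 contains applications and comments. The Gaussian comparison inequality behind the upper bounds is proved in the Appendix.

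## 2. Stochastically optimal subspaces over Banach spaces

Throughout, $q\ge1$ and $\mathcal B$ is a real separable Banach space of dimension greater than $q$, with norm $\|\cdot\|$ and dual $\mathcal B^*$. We write $d(x,\mathcal L)=\inf_{y\in\mathcal L}\|x-y\|$ and denote the Euclidean norm by $|\cdot|$. The notation $\xi\le_s\eta$ means that $\mathbb P(\xi>t)\le\mathbb P(\eta>t)$ for all $t$.

All Gaussian elements are centred. The support of a Gaussian element is a closed linear space, whose dimension we call its rank. We set
$$\sigma(V)^2=\max_{f\in\mathcal B^*,\ \|f\|\le1}\operatorname{Var}f(V).$$
This maximum and the similar ones below are attained. Indeed, the dual unit ball is weak\* compact and metrizable, and covariances are continuous on it by dominated convergence.

**Definition 2.1.** *Let $X$ be a random element of $\mathcal B$ and $C\ge1$. A subspace $\mathcal L$ of dimension $q$ is $C$–optimal for $X$ if*
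$$d(X,\mathcal L)\le_s C\,d(X,\mathcal L')\qquad\text{for every subspace }\mathcal L'\text{ of dimension }q .$$
*We denote by $\kappa_q(X)$ the infimum of the $C$ for which a $C$–optimal subspace exists, and by $\kappa_q(\mathcal B)$ the supremum of $\kappa_q(V)$ over all Gaussian elements $V$ of $\mathcal B$.*

Proposition 3.2 of Boente *et al.* (2014) gives $\kappa_q(\mathcal B)=1$ for Hilbert spaces, since the eigenvalue gap assumed there is not used in its proof.

Our examples will have finite rank. The next lemma locates their optimal subspaces and shows that the examples are stable under perturbation.

**Lemma 2.1.** *Let $V$ be Gaussian with support $\mathcal B_1$ of finite dimension $n>q$, and let $V_k\to V$ almost surely. If $C=\liminf_k\kappa_q(V_k)$ is finite, then some subspace of $\mathcal B_1$ is $C$–optimal for $V$.*

PROOF. After passing to a subsequence, choose $\mathcal L_k$ that is $C_k$–optimal for $V_k$, with $C_k\to C$. The seminorms $d(\cdot,\mathcal L_k)$ are $1$–Lipschitz, so we may assume that they converge on $\mathcal B_1$ to a seminorm $N$. Then $d(V_k,\mathcal L_k)\to N(V)$ almost surely. Hence $N(V)\le_s C\,d(V,\mathcal L')$ for every $\mathcal L'$ of dimension $q$.

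Take $\mathcal L'\subset\mathcal B_1$ and let $t\to0$. The probability $\mathbb P(d(V,\mathcal L')\le t)$ has exact order $t^{n-q}$, while $\mathbb P(N(V)\le Ct)$ has exact order $t^{n-\dim\ker N}$. Therefore $\ker N$ contains a subspace $\mathcal L$ of dimension $q$.

Let $x_1,\dots,x_q$ be a basis of $\mathcal L$, with biorthogonal functionals $g_i\in\mathcal B^*$. Choose $x_{ik}\in\mathcal L_k$ with $x_{ik}\to x_i$. The operators $x\mapsto x+\sum_ig_i(x)(x_{ik}-x_i)$ converge in norm to the identity and, for large $k$, map $\mathcal L$ onto $\mathcal L_k$. Thus $N=d(\cdot,\mathcal L)$ on $\mathcal B_1$, and $\mathcal L$ is $C$–optimal. □

**Remark 2.1.** Taking $V_k=V$ shows that $\kappa_q(V)$, when finite, is attained inside the support. One may also take $V_k=V+W/k$, where $W$ is an independent Gaussian element with support $\mathcal B$. These $V_k$ have support $\mathcal B$ and satisfy $\liminf_k\kappa_q(V_k)\ge\kappa_q(V)$.

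The characterization relies on the following theorem of Kakutani (1939).

**Lemma 2.2.** *Suppose that every two–dimensional subspace of a real normed space of dimension at least three is the range of a projection of norm one. Then the norm comes from an inner product.*

**Proposition 2.1.** *Fix $q\ge1$ and assume that $\dim\mathcal B\ge q+2$. If $\kappa_q(V)=1$ for every Gaussian element $V$ with support $\mathcal B$, then $\mathcal B$ is a Hilbert space.*

PROOF. By the parallelogram law, it suffices to show that each subspace $\mathcal B_1$ of dimension $n=q+2$ is Euclidean. Identify $\mathcal B_1$ with $\mathbb R^n$ and let $K$ be its unit ball. By Lemma 2.1 and Remark 2.1, every nonsingular law $N(0,\Sigma)$ on $\mathbb R^n$ has a $1$–optimal subspace in $\mathbb R^n$.

*Step 1: small residuals.* Let the columns of $Q$ and $Q_\perp$ be orthonormal bases of $\mathcal L$ and $\mathcal L^\perp$. Let $\omega(\mathcal L)$ be the area of $Q_\perp^{\rm T}K$, which is bounded above and away from zero. For $V\sim N(0,\Sigma)$, the event $d(V,\mathcal L)\le t$ is the event $Q_\perp^{\rm T}V\in tQ_\perp^{\rm T}K$. Since $\det(Q_\perp^{\rm T}\Sigma Q_\perp)=\det\Sigma\,\det(Q^{\rm T}\Sigma^{-1}Q)$,
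$$\lim_{t\to0}t^{-2}\,\mathbb P(d(V,\mathcal L)\le t)=\frac{h_\Sigma(\mathcal L)}{2\pi\sqrt{\det\Sigma}},\qquad h_\Sigma(\mathcal L)=\frac{\omega(\mathcal L)}{\sqrt{\det(Q^{\rm T}\Sigma^{-1}Q)}} .$$
A $1$–optimal subspace must therefore maximize $h_\Sigma$.

*Step 2: one subspace is optimal for many laws.* Let $\mathcal L$ be $1$–optimal for $N(0,\Sigma_0)$. Let $\mathcal F$ be the plane orthogonal to $\mathcal L$ for the inner product defined by $\Sigma_0^{-1}$. Then $N(0,\Sigma_0)$ is the law of $V_1+W_0$, with $V_1\in\mathcal L$ and $W_0\in\mathcal F$ independent.

Replace $W_0$ by any independent nonsingular Gaussian vector $W$ on $\mathcal F$ with strictly smaller covariance, and let $\Sigma$ be the covariance of $V=V_1+W$. The matrix $\Sigma^{-1}-\Sigma_0^{-1}$ is positive semi–definite with kernel $\mathcal L$. Thus $h_\Sigma(\mathcal L)=h_{\Sigma_0}(\mathcal L)$, while $h_\Sigma(\mathcal L')<h_{\Sigma_0}(\mathcal L')$ for $\mathcal L'\ne\mathcal L$. So $\mathcal L$ is the only maximizer of $h_\Sigma$, and it must be the $1$–optimal subspace for $V$.

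*Step 3: the projection $\Pi$ onto $\mathcal F$ along $\mathcal L$ has norm one.* Use coordinates $(s,y)$ on $\mathcal F$, and let $\ell$ be a linear functional on $\mathbb R^n$ that vanishes on $\mathcal F$. The map
$$\Pi_\varepsilon x=\Pi x-\varepsilon\,(\ell(x),0)$$
is a projection onto $\mathcal F$. Its kernel $\mathcal L_\varepsilon$ has dimension $q$, and $d(V,\mathcal L_\varepsilon)\le t$ if and only if $\Pi_\varepsilon V\in t\,\Pi_\varepsilon K$. By independence, the covariance of $\Pi_\varepsilon V$ differs from that of $W$ by $O(\varepsilon^2)$. If $g$ is the density of $W/t$, optimality of $\mathcal L$ gives
$$\int_{\Pi_\varepsilon K}g\le\int_{\Pi K}g+O(\varepsilon^2).\tag{1}$$
As $W$ and $t$ vary, $g$ runs over all nonsingular centred Gaussian densities on $\mathcal F$.

Write $\Pi K=\{(s,y):|y|\le y_0,\ -r(-y)\le s\le r(y)\}$, where $r(y)+r(-y)>0$ for $|y|<y_0$. Choose measurably $x(y)\in K$ with $\Pi x(y)=(r(y),y)$, and put $p(y)=\ell(x(y))$. The convex set $\Pi_\varepsilon K$ contains the images of $x(y)$ and $-x(-y)$. Since $g$ is even,
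$$\int_{\Pi_\varepsilon K}g\ge\int_{-y_0}^{y_0}\int_{-r(-y)+\varepsilon p(-y)}^{r(y)-\varepsilon p(y)}g(s,y)\,ds\,dy=\int_{\Pi K}g-2\varepsilon\int_{-y_0}^{y_0}p(y)\,g(r(y),y)\,dy+O(\varepsilon^2).$$
Comparing with (1) for both signs of $\varepsilon$ shows that the last integral vanishes.

Linear combinations of the densities $g$ form an algebra. By the Stone–Weierstrass theorem, it is dense among the even continuous functions on $\Pi K$. Let $\nu$ be the image of the signed measure $p(y)\,dy$ under $y\mapsto(r(y),y)$. It annihilates all even continuous functions, so $\nu$ and its reflection through the origin add up to zero. These two measures live on disjoint open arcs of the boundary of $\Pi K$. Hence $\nu=0$, that is, $p=0$ almost everywhere.

As $\ell$ was arbitrary, $x(y)\in\mathcal F$ for almost every $y$, which means that $(r(y),y)\in K$. Since $K$ is symmetric, convex and closed, $\Pi K\subset K$.

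*Step 4: conclusion.* Let $\mathcal L_0$ be any subspace of dimension $q$, with orthogonal projection $P_0$, and take $\Sigma_0=P_0+\delta(I-P_0)$ with $0<\delta<1$. If $\vartheta$ is the largest principal angle between $\mathcal L$ and $\mathcal L_0$, then
$$\det(Q^{\rm T}\Sigma_0^{-1}Q)\ge1+(\delta^{-1}-1)\sin^2\vartheta ,$$
with equality at $\mathcal L=\mathcal L_0$. By Step 1, the optimal subspaces converge to $\mathcal L_0$ as $\delta\to0$. A limit point of the projections from Step 3 is then a projection of norm one with kernel $\mathcal L_0$.

Taking adjoints, every two–dimensional subspace of $\mathcal B_1^*$ is the range of a projection of norm one. By Lemma 2.2, $\mathcal B_1^*$ is Euclidean, and so is $\mathcal B_1$. □

**Remark 2.2.** The assumption on the dimension is needed. If $\dim\mathcal B=q+1$, every $d(V,\mathcal L)$ is the absolute value of a centred normal variable, so a $1$–optimal subspace exists for any norm.

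## 3. Bounds on the loss of optimality

### 3.1. Approximate stochastic optimality in every Banach space

Both upper bounds follow from one comparison inequality, proved in the Appendix. It takes the place of the interlacing of eigenvalues used in Hilbert spaces.

**Lemma 3.1.** *Let $V$ be a Gaussian element of $\mathcal B$ and $\mathcal F$ a separable Banach space. Let $B:\mathcal B\to(\mathbb R^q,|\cdot|)$ and $T:\mathcal B\to\mathcal F$ be linear operators of norm at most one. Assume that $BV\sim N(0,a^2I_q)$ with $a>0$, that $BV$ and $TV$ are independent, and that $\sigma(TV)\le a$. Then*
$$\|TV\|\le_s16\,d(V,\mathcal L)\qquad\text{for every subspace }\mathcal L\text{ of dimension at most }q .$$

Hotelling's (1933) construction can be carried out in any Banach space. Let $V$ have rank greater than $q$. For $j=1,\dots,q+1$, choose $f_j$ to maximize $\operatorname{Var}f(V)$ over those $f\in\mathcal B^*$ with $\|f\|\le1$ for which $f(V)$ is uncorrelated with $f_1(V),\dots,f_{j-1}(V)$. Put
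$$\lambda_j=\operatorname{Var}f_j(V),\qquad\phi_j=\lambda_j^{-1}\,\mathbb E\{f_j(V)\,V\},\qquad\mathcal L_q=\operatorname{span}(\phi_1,\dots,\phi_q).$$
Then $\lambda_1\ge\dots\ge\lambda_{q+1}>0$ and $f_i(\phi_j)=\delta_{ij}$. The subspaces $\mathcal L_q$ are nested, and in a Hilbert space they are the usual principal subspaces.

**Proposition 3.1.** *Let $X=SV$, where $V$ is a Gaussian element of $\mathcal B$ of rank greater than $q$ and $S\ge0$ is independent of $V$. Then, for every subspace $\mathcal L$ of dimension $q$,*
$$d(X,\mathcal L_q)\le_s16\,m_q\,d(X,\mathcal L),\qquad\text{where}\quad m_q^2=\max\Big\{1,\ \sum_{j=1}^q\frac{\lambda_{q+1}}{\lambda_j}\Big\}\le q .$$
*In particular, $\kappa_q(\mathcal B)\le16\sqrt q$.*

PROOF. Conditioning on $S$ reduces the claim to $S=1$. Let $a^{-2}=\sum_{j\le q}\lambda_j^{-1}$ and
$$Bx=a\big(\lambda_1^{-1/2}f_1(x),\dots,\lambda_q^{-1/2}f_q(x)\big)^{\rm T}.$$
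Then $\|B\|\le1$ and $BV\sim N(0,a^2I_q)$.

Let $\pi$ be the quotient map onto $\mathcal F=\mathcal B/\mathcal L_q$. The dual of $\mathcal F$ is, isometrically, the space of those $f\in\mathcal B^*$ that vanish on $\phi_1,\dots,\phi_q$. These are exactly the $f$ for which $f(V)$ is uncorrelated with $f_1(V),\dots,f_q(V)$. Hence $\pi V$ is independent of $BV$, and $\sigma(\pi V)^2=\lambda_{q+1}\le m_q^2a^2$.

Now apply Lemma 3.1 with $T=\pi/m_q$, noting that $\|\pi V\|=d(V,\mathcal L_q)$. The last assertion follows because $\kappa_q(V)=1$ when $V$ has rank at most $q$. □

Outside Hilbert spaces, the best approximation of $X$ in $\mathcal L_q$ is in general a nonlinear function of $X$. The same order can be achieved with a linear reconstruction, by maximizing a generalized variance. The exchange argument in the proof is of the kind used by Pukhov (1979) to compare Kolmogorov and Bernstein widths.

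**Proposition 3.2.** *Let $X=SV$ be as in Proposition 3.1. There is a bounded linear projection $P$ of rank $q$, depending only on the law of $V$, such that*
$$\|X-PX\|\le_s16\,(1+\sqrt{eq}\,)\,d(X,\mathcal L)$$
*for every subspace $\mathcal L$ of dimension $q$.*

PROOF. Again take $S=1$. Let $B_0$ maximize $\det\operatorname{Cov}(B_0V)$ among the operators $\mathcal B\to\mathbb R^q$ of norm at most one. Put $Z=B_0V$ and $\Sigma=\operatorname{Cov}Z$, and let $a^2>0$ be the smallest eigenvalue of $\Sigma$. Define $Jz=\mathbb E\{(z^{\rm T}\Sigma^{-1}Z)V\}$. Since $B_0J=I_q$, the operator $P=JB_0$ is a projection of rank $q$. The residual $R=V-PV$ is uncorrelated with $Z$, hence independent of it.

Take $f\in\mathcal B^*$ with $\|f\|\le1$ and a unit vector $v\in\mathbb R^q$. The operator
$$B_1x=\sqrt{1-1/q}\,(I-vv^{\rm T})B_0x+q^{-1/2}f(x)\,v$$
has norm at most one. Given $(I-vv^{\rm T})Z$, the conditional variance of $v^{\rm T}Z$ is $w=1/(v^{\rm T}\Sigma^{-1}v)$, and that of $f(V)$ is $\operatorname{Var}f(R)+f(Jv)^2w$. By maximality,
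$$1\ge\frac{\det\operatorname{Cov}(B_1V)}{\det\Sigma}=\Big(1-\frac1q\Big)^{q-1}\frac1q\Big\{\frac{\operatorname{Var}f(R)}{w}+f(Jv)^2\Big\},$$
with $0^0=1$. The expression in braces is therefore at most $eq$.

It follows that $\|J\|\le\sqrt{eq}$. Choosing $v$ with $w=a^2$ also gives $\sigma(R)\le a\sqrt{eq}$. Lemma 3.1 now applies with $B=a\Sigma^{-1/2}B_0$ and $T=(I-P)/(1+\sqrt{eq}\,)$. □

### 3.2. Lower bounds for the supremum and $L^p$ norms

By Lemma 2.1, the lower tail of the error forces an optimal subspace to lie inside the support. The upper tail is governed by a Kolmogorov width, and such widths are known to decrease when the ambient space is enlarged (Ismagilov, 1974; Oikhberg and Ostrovskii, 2013). Our example sets these two facts against each other. We use the following estimates, which originate in Kashin (1977) and are due in this form to Gluskin (1983) and Garnaev and Gluskin (1984).

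**Lemma 3.2.** *Let $2<p\le\infty$ and $N\ge2q$. There is a subspace $\mathcal K\subset\mathbb R^N$ of dimension $q$ such that $\inf_{y\in\mathcal K}\|x-y\|_p\le\delta|x|$ for all $x\in\mathbb R^N$, where*
$$\delta=A_p\,N^{1/p}q^{-1/2}\quad(p<\infty),\qquad\delta=A_\infty\sqrt{\log(eN/q)/q}\quad(p=\infty),$$
*and $A_p$ depends only on $p$.*

We also use an elementary fact. If $\xi\sim N(0,s^2)$ and $G\sim N(0,I_N)$, then
$$|\xi|\le_s\rho\,|G|\quad\text{implies}\quad s\le\rho .\tag{2}$$
Indeed, the logarithms of the two tail probabilities are asymptotic to $-t^2/(2s^2)$ and $-t^2/(2\rho^2)$.

**Proposition 3.3.** *There is an absolute constant $c>0$ such that, for all $q\ge1$,*
$$c\sqrt{\frac{q}{\log(2q)}}\le\kappa_q(C[0,1])\le16\sqrt q .$$
*For $2<p<\infty$ there is $c_p>0$ such that $\kappa_q(L^p[0,1])\ge c_p\,q^{(p-2)/(2p+4)}$ for all $q\ge1$. Both lower bounds remain valid if only Gaussian elements with full support are allowed.*

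PROOF. Let $N\ge2q$, and give $\mathbb R^N\times\mathbb R^N$ the norm $(\|x\|_p^p+|x'|^p)^{1/p}$, read as a maximum when $p=\infty$. For $p=\infty$, this space embeds isometrically in $C[0,1]$ by the Banach–Mazur theorem. For $p<\infty$ it embeds isometrically in $L^p[0,1]$: use disjointly supported functions on one half of the interval and independent normal variables on the other. We identify the space with its image.

Let $\varepsilon=\sqrt{q/N}$ and $G\sim N(0,I_N)$, and define
$$V=(G,\varepsilon G).$$
Put $\kappa=\kappa_q(V)$, which is finite by Proposition 3.1. By Lemma 2.1, there is a $\kappa$–optimal subspace of the form $\mathcal L=\{(x,\varepsilon x):x\in\mathcal L_0\}$ with $\dim\mathcal L_0=q$.

Let $P_0$ be the orthogonal projection onto $\mathcal L_0$. Its trace is $q$, so some coordinate vector satisfies $|P_0e_i|\le\varepsilon$. The functional $g(x)=x^{\rm T}(e_i-P_0e_i)$ vanishes on $\mathcal L_0$, and
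$$|g(x)|\le|x_i|+\varepsilon|x|\le2\,\|(x,\varepsilon x)\| .$$
Consequently $|g(G)|\le2\,d(V,\mathcal L)$, where $\operatorname{Var}g(G)=1-|P_0e_i|^2\ge1/2$.

On the other hand, with $\mathcal K$ from Lemma 3.2, the subspace $\mathcal L'=\mathcal K\times\{0\}$ satisfies $d(V,\mathcal L')\le(\delta+\varepsilon)|G|$. Thus $|g(G)|\le_s2\kappa(\delta+\varepsilon)|G|$, and (2) gives
$$\kappa\ge\frac1{2\sqrt2\,(\delta+\varepsilon)} .$$
The lower bounds follow by taking $N=2q^2$ when $p=\infty$ and $N=\lceil2q^{2p/(p+2)}\rceil$ when $p<\infty$. Remark 2.1 gives examples with full support, and the upper bound is Proposition 3.1. □

**Remark 3.1.** For the two constructions of Section 3.1, the order $\sqrt q$ is exact. Let $V$ be standard normal in $\mathbb R^{2q}$ with the maximum norm. Lemma 3.2 gives a subspace with $d(V,\mathcal K)\le A\,q^{-1/2}|V|$, for an absolute constant $A$. The $f_j$ are coordinate functionals up to sign, so $d(V,\mathcal L_q)\ge|V_i|$ for some $i$. Likewise, for any linear $P$ of rank $q$, the squared Frobenius norm of $I-P$ is at least $q$, so some coordinate of $V-PV$ has variance at least $1/2$. By (2), both lose a factor of order $\sqrt q$.

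## 4. Applications and general comments

Let $\rho$ be a measure of the size of a non–negative random variable that is positively homogeneous and monotone for the stochastic order. Quantiles, $L^r$ norms, trimmed means and M–scales are examples. Under the assumptions of Proposition 3.1,
$$\rho\big(d(X,\mathcal L_q)\big)\le16\,m_q\inf_{\dim\mathcal L=q}\rho\big(d(X,\mathcal L)\big).$$
The subspace $\mathcal L_q$ depends neither on $\rho$ nor on the law of $S$. In particular, it attains all the probabilistic Kolmogorov widths of order $q$ simultaneously, up to the factor $16m_q$. If $\lambda_{j+1}\le\gamma\lambda_j$ for all $j$, with $\gamma<1$, then $m_q^2\le\max\{1,\gamma/(1-\gamma)\}$ and the loss is bounded in $q$.

The negative results bear on robust estimation. In a Hilbert space, all the criteria $\rho$ have a common minimizer at a Gaussian model, so replacing least squares by a robust scale does not change the target. Proposition 2.1 shows that, in dimension at least $q+2$, every other norm admits a Gaussian model whose quantile criteria have no common minimizer. Proposition 3.3 shows that in the supremum norm they may have no common approximate minimizer within a factor $o(\sqrt{q/\log q}\,)$.

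The example in Proposition 3.3 opposes the two extreme tails of the error, and it gives no lower bound over a fixed central range of quantiles. We also leave open the exact logarithmic factor in $\kappa_q(C[0,1])$ and the exact exponent for $L^p$.

## A. Appendix

We first state the published results that we need. Parts a) and b) of the following theorem are standard consequences of the log–concavity of Gaussian measures and of the Gaussian isoperimetric inequality; see Bogachev (1998). Part c) is the S–inequality of Latała and Oleszkiewicz (1999). We denote the standard normal distribution function by $\Phi$.

**Theorem A.1.** *Let $Y\neq0$ be a Gaussian element of a separable Banach space, and let $F(r)=\mathbb P(\|Y\|\le r)$.*

a) *$F$ is positive, continuous and log–concave on $(0,\infty)$, and $F(0)=0$.*

b) *If $F(r_0)=1/2$ and $r\ge r_0$, then $F(r)\ge\Phi((r-r_0)/\sigma(Y))$.*

c) *If $F(r)=2\Phi(\alpha)-1$, then $F(ur)\ge2\Phi(u\alpha)-1$ for all $u\ge1$.*

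The next statement is the inequality of Brascamp and Lieb (1976) for linear functions.

**Theorem A.2.** *Let $x$ be a random vector in $\mathbb R^n$ with density proportional to $e^{-\Psi}$, where $\Psi$ is smooth with positive definite Hessian $H$. Then $\operatorname{Var}(v^{\rm T}x)\le\mathbb E\{v^{\rm T}H(x)^{-1}v\}$ for all $v\in\mathbb R^n$.*

The main step is a monotonicity property under linear contractions. It is a Gaussian–weighted relative of the monotonicity of the Wills functional under contractions (see Mourtada, 2023).

**Proposition A.1.** *Let $N$ be a norm on $\mathbb R^n$, $\theta>0$ and $G\sim N(0,I_n)$. For an $n\times n$ matrix $A$, put*
$$U_A(x)=\min_y\Big\{N(y)+\frac\theta2|x-Ay|^2\Big\}.$$
*If $A$ has Euclidean operator norm at most one, then $\mathbb Ee^{-U_A(G)}\le\mathbb Ee^{-U_I(G)}$.*

PROOF. Let $U\ge0$ be any even convex function with $\theta$–Lipschitz gradient. Write $\mathbb E_U$ for expectation under the density proportional to $e^{-\Psi}$, where $\Psi(x)=|x|^2/2+U(x)$. We first show that, for every unit vector $v$,
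$$\mathbb E_U\big\{\partial_vU\,(\theta\,v^{\rm T}x-\partial_vU)\big\}\ge0 .\tag{A.1}$$
Convolution with an even, compactly supported mollifier preserves the assumptions and approximates $U$ and $\nabla U$ uniformly. We may therefore take $U$ smooth. The Hessian $H$ of $\Psi$ then has its eigenvalues in $[1,1+\theta]$.

Let $w=\mathbb E_U(v^{\rm T}x)^2$, which is a variance because $U$ is even. Integration by parts gives
$$\mathbb E_U\{v^{\rm T}x\,\partial_v\Psi\}=1,\qquad\mathbb E_U(\partial_v\Psi)^2=\mathbb E_U\{v^{\rm T}Hv\}.$$
Since $\partial_vU=\partial_v\Psi-v^{\rm T}x$, the left side of (A.1) equals
$$2+\theta-\mathbb E_U\{v^{\rm T}Hv\}-(1+\theta)w .$$
By Theorem A.2, this is at least $2+\theta-\mathbb E_U\{v^{\rm T}(H+(1+\theta)H^{-1})v\}$. As $h+(1+\theta)/h\le2+\theta$ for $h\in[1,1+\theta]$, we obtain (A.1).

We now turn to $U_A$. By the polar decomposition and the rotation invariance of $G$, we may take $A$ positive semi–definite. The minimum defining $U_A(x)$ can be restricted to the compact set $N(y)\le\theta|x|^2/2$, so $U_A(x)$ is continuous in $A$. By dominated convergence, we may thus assume that $A=e^{-D}$ with $D$ positive semi–definite.

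For $0\le\tau\le1$, put $A_\tau=e^{-\tau D}$ and $U_\tau=U_{A_\tau}$. The function $U_\tau$ is the Moreau envelope of the norm $N\circ A_\tau^{-1}$. It is therefore even and convex, with $\theta$–Lipschitz gradient. The minimizer $y$ is unique, and the envelope theorem gives
$$\nabla U_\tau=\theta(x-A_\tau y),\qquad\partial_\tau U_\tau=\theta\,(x-A_\tau y)^{\rm T}DA_\tau y=\theta^{-1}(\nabla U_\tau)^{\rm T}D\,(\theta x-\nabla U_\tau).$$
The last expression is $O(|x|^2)$ uniformly in $\tau$, so we may differentiate under the expectation. Expanding $D$ in its eigenvectors and applying (A.1) to each of them yields
$$\frac{d}{d\tau}\,\mathbb Ee^{-U_\tau(G)}=-\,\mathbb Ee^{-U_\tau(G)}\cdot\mathbb E_{U_\tau}\{\partial_\tau U_\tau\}\le0 .\qquad\square$$

**Proposition A.2.** *Let $Z\sim N(0,I_q)$, and let $Y$ be an independent Gaussian element of a separable Banach space $\mathcal F$ with $\sigma(Y)\le1$. For a subspace $\mathcal M\subset\mathbb R^q\times\mathcal F$ of dimension at most $q$, put*
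$$\Delta=\min_{(z,y)\in\mathcal M}\max\{|Z-z|,\ \|Y-y\|\}.$$
*Then, for all $t,\beta>0$,*
$$\mathbb P(\Delta\le t)\le e^{2\beta t}\,\mathbb Ee^{-\beta\|Y\|}.\tag{A.2}$$

PROOF. Suppose first that $\mathcal F$ has finite dimension $n$ and that $Y$ is nonsingular. Choose coordinates in which $Y\sim N(0,I_n)$. The condition $\sigma(Y)\le1$ then says that $\|\cdot\|\le|\cdot|$. Enlarging $\mathcal M$ decreases $\Delta$, so assume that $\dim\mathcal M=q$.

Let $Q:\mathbb R^{q+n}\to\mathbb R^n$ have kernel $\mathcal M$ and satisfy $QQ^{\rm T}=I_n$. Then $G=Q(Z,Y)$ is standard normal, and $Ay=Q(0,y)$ defines a contraction. We apply Proposition A.1 with $N=\beta\|\cdot\|$ and $\theta=\beta/t$.

If $\Delta\le t$, then $G=Q(z',0)+Ay'$ for some $|z'|\le t$ and $\|y'\|\le t$. On this event $U_A(G)\le\beta t+\theta t^2/2=3\beta t/2$. Moreover,
$$U_I(x)\ge\beta\|x\|+\min_{u\ge0}\{\theta u^2/2-\beta u\}=\beta\|x\|-\beta t/2 .$$
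Markov's inequality now gives
$$\mathbb P(\Delta\le t)\le e^{3\beta t/2}\,\mathbb Ee^{-U_A(G)}\le e^{3\beta t/2}\,\mathbb Ee^{-U_I(G)}\le e^{2\beta t}\,\mathbb Ee^{-\beta\|Y\|}.$$

Next let $\mathcal F$ be $\mathbb R^n$ with the maximum norm, with $Y$ possibly singular. The case just proved applies to $\sqrt{1-\eta^2}\,Y+\eta G'$, where $G'$ is an independent standard normal vector. Letting $\eta\to0$ gives (A.2) with $\mathbb P(\Delta<t)$ on the left. This implies (A.2), since its right side is continuous in $t$.

In general, choose $g_1,g_2,\dots$ in the unit ball of $\mathcal F^*$ with $\|y\|=\sup_i|g_i(y)|$ for all $y$. Applying the map $y\mapsto(g_1(y),\dots,g_n(y))$ to $Y$ and to the second coordinate of $\mathcal M$ increases neither $\Delta$ nor $\sigma(Y)$. So (A.2) holds with $\max_{i\le n}|g_i(Y)|$ in place of $\|Y\|$, and we let $n\to\infty$. □

PROOF OF LEMMA 3.1. Rescale so that $a=1$. Put $Z=BV$, $Y=TV$ and $\mathcal M=\{(Bx,Tx):x\in\mathcal L\}$, and define $\Delta$ as in Proposition A.2. Then $\Delta\le d(V,\mathcal L)$. We may assume that $Y\ne0$. With $F$ and $r_0$ as in Theorem A.1, it suffices to prove that
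$$\mathbb P(\Delta\le r/16)\le F(r)\qquad\text{for all }r>0 .$$

Suppose first that $r\le r_0$, and let $s$ be the right derivative of $\log F$ at $r$. Write $F(r)=2\Phi(\alpha)-1$, so that $\alpha\le\Phi^{-1}(3/4)<0.68$. Differentiating Theorem A.1 c) at $u=1$ gives
$$sr\ge\frac{2\alpha\,\Phi'(\alpha)}{2\Phi(\alpha)-1}\ge e^{-\alpha^2/2}\ge\frac34 .$$
By log–concavity, $F(u)\le F(r)e^{s(u-r)}$ for all $u>0$. With $\beta=4s$,
$$\mathbb Ee^{-\beta\|Y\|}=\int_0^\infty\beta e^{-\beta u}F(u)\,du\le\frac43\,e^{-sr}F(r).$$
Inequality (A.2) then yields
$$\mathbb P(\Delta\le r/14)\le\frac43\,e^{-3sr/7}F(r)\le\frac43\,e^{-9/28}F(r)\le F(r).\tag{A.3}$$

If $r_0<r\le8r_0/7$, then (A.3) at $r_0$ gives
$$\mathbb P(\Delta\le r/16)\le\mathbb P(\Delta\le r_0/14)\le1/2\le F(r).$$

Finally, let $r>8r_0/7$, so that $r-r_0>r/8$. Write $\sigma=\sigma(Y)\le1$, and choose $f$ in the unit ball of $\mathcal F^*$ with $\operatorname{Var}f(Y)=\sigma^2$. Since $\dim\mathcal M\le q$, there is a unit vector $(v,\gamma)\in\mathbb R^{q+1}$ such that $v^{\rm T}z+\gamma f(y)=0$ on $\mathcal M$. The normal variable $\xi=v^{\rm T}Z+\gamma f(Y)$ has variance at least $\sigma^2$ and satisfies $|\xi|\le\sqrt2\,\Delta$. Using Theorem A.1 b),
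$$\mathbb P(\Delta>r/16)\ge\mathbb P(|\xi|>r/8)\ge1-\Phi\Big(\frac r{8\sigma}\Big)\ge1-\Phi\Big(\frac{r-r_0}\sigma\Big)\ge1-F(r).\qquad\square$$
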